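\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\price}{Price}

\title{Online MDPs with Arbitrary Policy Classes:\\ What Is the Price of State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With full information, $O(\sqrt T)$ regret against finitely many policies is achievable both without state and in communicating MDPs with a waiting state. Is this a feature of finite classes, or can every stateless guarantee be carried over to an MDP? We show that every one can, and we determine the cost up to a universal constant. The \emph{price} of an MDP is the largest ratio, over all horizons and policy classes, between its minimax regret and that of an agent who may jump to any state for free. We prove that the price of every finite MDP lies between $\sqrt\tau/17$ and $34\sqrt\tau$, where the \emph{catching time} $\tau$ is a controlled analogue of the mixing time. There are no logarithmic factors and no dependence on the numbers of states, actions or policies. For communicating MDPs with a waiting state and diameter $D$, the worst-case price is $\Theta(D)$. The main step is an efficient black-box reduction from online MDPs to stateless prediction with delay $\tau$. We also obtain high-probability bounds without mixing, and an oracle-efficient $\tilde O(\sqrt T)$ algorithm for any finite policy class that needs no exploring starts.
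\end{abstract}

\section{Introduction}

We consider an \emph{agent} acting for $T$ rounds, without resets, in a Markov Decision Process (MDP) with states $S$, actions $A$ and known transitions. An oblivious adversary assigns a loss to each state-action pair in each round. The agent sees the whole loss function after it acts, and wants to do nearly as well as the best policy in a class $\Pi$.

\citet{EKM} obtained $O(\sqrt T)$ regret against stationary policies when every policy mixes. \citet{CT} asked whether there is a price for assuming only that the MDP is \emph{communicating}. For diameter $D$, and assuming a state at which the agent can wait, they proved a regret bound of $O(D^2\sqrt{T\log|\Pi|})$. Its dependence on $T$ is that of the experts problem. With bandit feedback, in contrast, the rate deteriorates to $T^{2/3}$ \citep{DDKP}.

This answer compares worst-case rates for finite classes. Stateless online learning offers much more. It handles infinite classes, exploits similarity between experts, and gives bounds that adapt to the comparator. The known way to bring such a guarantee into an MDP is to design a version of the algorithm that changes slowly, one guarantee at a time.

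We ask the question for all guarantees at once. Fix an MDP and a class $\Pi$, and consider an agent who may occupy any state in any round. How much smaller can its regret be than that of an agent who must obey the transitions? We show that the answer is determined by a single number attached to the MDP (see Table~\ref{tab:price}).

\begin{table}[h]
\centering
\begin{tabular}{l|llll}
 & No state & Ergodic & Communicating, waiting state & Any MDP\\ \hline
Catching time & $1$ & $O(t_{\rm mix})$ & $O(D^2)$ & $\tau$\\ \hline
Price & $1$ & $O(\sqrt{t_{\rm mix}})$ & $\Theta(D)$ in the worst case & $\Theta(\sqrt\tau)$\\ \hline
\end{tabular}
\caption{The largest factor by which the dynamics multiply the full information minimax regret.}
\label{tab:price}
\end{table}

\subsection{Our Contributions}

Let $R(M,\Pi)$ be the minimax regret in the MDP $M$, and let $R_0(\Pi)$ be the minimax regret when jumps are free. Informally, the catching time $\tau$ is the time the agent needs to join, with probability $1/2$, a known policy that was started elsewhere. Our main result (Theorem~\ref{thm:main}) is that for every $M$, $\Pi$ and $T$,
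\[
R_0(\Pi)\le R(M,\Pi)\le 34\sqrt\tau\,R_0(\Pi).
\]
The policies may be randomized and history dependent, and they need not mix. Bounds that depend on the comparator transfer with the same factor.

The factor $\sqrt\tau$ is optimal for \emph{each} MDP, provided the agent may be offered a choice of two start states (Theorem~\ref{thm:lower}). In the setting of \citet{CT} the factor is $O(D)$. This is tight even with a fixed start and a long horizon (Theorem~\ref{thm:diameter}).

The proof has two parts. First, any stateless algorithm that tolerates a feedback delay of $\tau$ can be converted into an MDP algorithm. This loses a factor of $6$ and takes one linear program per round (Theorem~\ref{thm:reduction}). The stateless algorithm may switch arbitrarily often. Second, a delay of $d$ costs a factor $O(\sqrt d)$ for every class (Theorem~\ref{thm:delay}). This second part is a minimax argument and is not efficient in general.

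We give three consequences. The guarantee holds with high probability for the realized loss, up to an additive $\tilde O(\sqrt{\tau T})$ (Theorem~\ref{thm:hp}). Every finite class has an oracle-efficient $\tilde O(\sqrt T)$ algorithm in every communicating MDP (Theorem~\ref{thm:oracle}), which answers a question of \citet{CT} up to a logarithmic factor. Finally, classes of bounded VC dimension have a regret bound that does not involve $|S|$ (Theorem~\ref{thm:vc}).

\section{Related Work}

The closest work is \citet{CT}, from which we take the idea of catching a policy. Their oracle-efficient algorithm needs a start distribution with mass at least $\alpha$ on every state. \citet{DLC} avoid this assumption and allow bandit feedback, with oracle-efficient regret $\tilde O(T^{5/6})$. Under uniform mixing, \citet{DGS} use mirror descent over occupancy measures, and \citet{ZLZ} bound the dynamic regret. All these analyses use the fact that a particular algorithm changes slowly.

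Stateless minimax regret is governed by sequential Rademacher complexity \citep{RST}. In a model of dynamics more general than ours, \citet{BS} bound the minimax regret by such a complexity plus a stability term for regularized empirical risk minimization. Our result shows that for known MDPs the complexity term alone suffices, once it is multiplied by $\sqrt\tau$.

Reductions to delayed feedback have been used for linear quadratic control \citep{FS} and for losses with finite memory \citep{AIEC}. \citet{QJEZ} and \citet{RAR} reduce in the other direction, from delay to movement costs. Our reduction borrows two devices. One is averaging staggered finite-horizon plans \citep{LLWA}. The other is correcting an infeasible prediction through a subgradient of its distance to the feasible set \citep{CO}. Span contraction of Bellman operators, which we use to define $\tau$, is classical in the analysis of value iteration \citep{Put}.

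\section{Preliminaries}

An MDP $M$ has finite sets $S,A$ and transition probabilities $P(s,a,s')$. Its diameter $D$ is the maximum, over pairs $s\ne s'$, of the least expected time to reach $s'$ from $s$. It is \emph{communicating} if $D<\infty$. A \emph{waiting state} is a state $s^*$ with $P(s^*,a,s^*)=1$ for some action $a$.

If $M$ is communicating and its transition graph has period $\gamma$, then $S$ splits into \emph{cycle classes} $C_1,\dots,C_\gamma$, and every transition leads from one class to the next. If $M$ is not communicating, we treat $S$ as a single class.

The agent picks its start distribution from a given polytope $\mathcal D$ of distributions on one cycle class. The usual model of a fixed start is the case $|\mathcal D|=1$. The losses $\ell_1,\dots,\ell_T\in[0,1]^{S\times A}$ are fixed in advance, and $\ell_t$ is revealed after round $t$. An algorithm $\mathcal A$ has loss $L(\mathcal A)=\E\sum_t\ell_t(s_t,a_t)$.

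A \emph{policy} is a start distribution in $\mathcal D$ together with any rule for choosing actions that does not look at the losses. Let $z^\pi_t\in\Delta(S\times A)$ be the law of $(s_t,a_t)$ under $\pi$. We set
\[
L^\pi=\sum_{t=1}^T\ip{\ell_t}{z^\pi_t},\qquad
R(M,\Pi)=\inf_{\mathcal A}\,\sup_{\ell}\Big(L(\mathcal A)-\inf_{\pi\in\Pi}L^\pi\Big).
\]

For $x\in\Delta(S\times A)$, write $x^S$ for its state marginal and $xP$ for the law of the next state. For $f\in\mathbb R^S$, write $Pf(s,a)=\sum_{s'}P(s,a,s')f(s')$. A \emph{flow} on an interval of rounds is a sequence $x_t\in\Delta(S\times A)$ with $x_{t+1}^S=x_tP$. Each $z^\pi$ is a flow. Conversely, each flow is generated by its \emph{Markov rule}, which plays $a$ in state $s$ with probability $x_t(s,a)/x_t^S(s)$. At any given time, all flows that start in $\mathcal D$ are supported on the same cycle class.

\subsection{Preliminaries on the Stateless Game}

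A \emph{forecaster with delay $d$} faces losses $g_1,\dots,g_T\in[0,1]^{S\times A}$. In round $t$ it outputs $y_t\in\Delta(S\times A)$ as a function of $(g_r)_{r<t-d}$. Its outputs need not form a flow. It \emph{guarantees} a function $\rho:\Pi\to[0,\infty)$ if
\[
\sum_{t=1}^T\ip{g_t}{y_t-z_t^\pi}\le\rho(\pi)\qquad\text{for all $\pi\in\Pi$ and all loss sequences.}
\]
Let $R_0(\Pi)$ be the infimum of the constants that can be guaranteed with delay $0$. The law of $(s_t,a_t)$ under an MDP algorithm is such a forecaster, so $R_0(\Pi)\le R(M,\Pi)$. Exponential weights \citep[Theorem 2.2]{CBL} gives
\begin{equation}\label{eq:hedge}
R_0(\Pi)\le\sqrt{(T/2)\ln|\Pi|}.
\end{equation}

\begin{definition}
$\price(M)$ is the least $\kappa\in[1,\infty]$ such that $R(M,\Pi)\le\kappa R_0(\Pi)$ for all $T$, $\mathcal D$ and $\Pi$.
\end{definition}

We will use Khintchine's inequality with the constant of \citet{Sza}: for independent uniform signs $\epsilon_i$, we have $\E|\sum_ic_i\epsilon_i|\ge\|c\|_2/\sqrt2$.

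\subsection{Preliminaries on Catching}

Let $\B f(s)=\min_aPf(s,a)$. Then $\B^nf(s)$ is the least expected value of $f$ that can be achieved after $n$ steps from $s$. Let
\[
\spn(f)=\max_i\Big(\max_{C_i}f-\min_{C_i}f\Big).
\]
We have $\spn(\B f)\le\spn(f)$. Adding to $f$ a function that is constant on each class changes neither $\spn(f)$ nor $\spn(\B^nf)$.

\begin{definition}
The \emph{catching time} $\tau$ of $M$ is the least $n\ge1$ such that $\spn(\B^nf)\le\spn(f)/2$ for all $f\in\mathbb R^S$. If there is no such $n$, then $\tau=\infty$.
\end{definition}

For an aperiodic MDP with one action, this is a standard definition of the mixing time. The next lemma explains the name.

\begin{lemma}\label{lem:couple}
Let $s,s'$ be in the same class, and let $\nu$ be the state law after $\tau$ steps of some action rule from $s'$. There is an action rule from $s$ whose state law after $\tau$ steps is within total variation distance $1/2$ of $\nu$.
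\end{lemma}
\begin{proof}
The laws $\mu$ attainable from $s$ form a polytope. By the minimax theorem,
\[
\min_\mu\max_{f\in[0,1]^S}\ip{f}{\mu-\nu}=\max_{f\in[0,1]^S}\big(\B^\tau f(s)-\ip f\nu\big)\le\max_{f\in[0,1]^S}\big(\B^\tau f(s)-\B^\tau f(s')\big)\le\frac12.\qedhere
\]
\end{proof}

\section{General Transitions}

We now state the main theorem.

\begin{theorem}\label{thm:main}
Let $M$ have catching time $\tau<\infty$, and let $\Pi$ be any policy class. If a forecaster with delay $0$ guarantees $\rho$, then there is an algorithm $\mathcal A$ such that, for all loss sequences and all $\pi\in\Pi$,
\[
L(\mathcal A)\le L^\pi+34\sqrt\tau\,\rho(\pi).
\]
In particular, $\price(M)\le34\sqrt\tau$.
\end{theorem}

\subsection{Algorithm Sketch}

A delayed forecaster announces its outputs ahead of time. The agent can therefore plan, over a window of about $\tau$ rounds, the flow that is closest to these outputs. This flow may still be far from them, and we make no attempt to bound the distance. We charge it to the forecaster, by subtracting the dual solution of the planning problem from the losses that the forecaster sees.

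A true policy cannot be hurt by this change, relative to the plan, except through the ends of the window. We cancel the end effects by adding the value function of the next window to the feedback. The definition of $\tau$ keeps this function of size $O(\tau)$. Averaging over all alignments of the windows then spreads it into a correction of size $O(1)$ per round.

\subsection{Tracking algorithm}

Fix an integer $H\ge\tau$ and a forecaster with delay $H$. For $u=2-H,\dots,T$, \emph{window $u$} is the set of rounds $I_u=[u,u+H-1]\cap[1,T]$. Let $e(u)$ be its last round. The windows in one residue class modulo $H$ partition $[1,T]$, so each round lies in exactly $H$ windows.

\subsubsection{Planning in a window}

Let $X_u$ be the set of flows on $I_u$ with the following start. If $u\le1$, the start distribution is any member of $\mathcal D$. If $u\ge2$, it is $x^{u-H}_{u-1}P$, where $x^{u-H}$ is the plan already chosen for window $u-H$. Let $V_u=[0,2H]^S$ if $u+H\le T$, and $V_u=\{0\}$ otherwise.

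To \emph{solve window $u$} is to find a saddle point $(x^u;p^u,v^u)$ of
\[
F_u(x;p,v)=\sum_{t\in I_u}\ip{p_t}{x_t-y_t}+\ip{Pv}{x_{e(u)}-y_{e(u)}}.
\]
Here $x\in X_u$ minimizes, while $p_t\in[0,1]^{S\times A}$ and $v\in V_u$ maximize. This is a bilinear game over polytopes, hence a linear program of size polynomial in $H$, $|S|$ and $|A|$.

We view $p^u$ as a sequence of losses and $v^u$ as a terminal cost. The cost of a flow $x$ on $I_u$ is then
\[
J_u(x)=\sum_{t\in I_u}\ip{p^u_t}{x_t}+\ip{Pv^u}{x_{e(u)}}.
\]
For $2\le u\le T$, let $W^u(s)$ be the least cost of a flow on $I_u$ that starts at $s$. It is found by dynamic programming. Let $w^u$ be obtained from $W^u$ by subtracting, on each cycle class, its minimum on that class. For $u>T$, set $w^u=0$.

The feedback to the forecaster is $g_t$, defined by
\begin{equation}\label{eq:feedback}
c^u_t=\ell_t-p^u_t+\mathbf 1\{t=e(u)\}\,P(w^{u+H}-v^u),\qquad
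g_t=\frac12+\frac1{6H}\sum_{u=t-H+1}^tc^u_t.
\end{equation}

\begin{algorithm}[h]
Obtain $y_1,\dots,y_{\min(H,T)}$ and solve windows $2-H,\dots,1$\;
\For{$t=1,\dots,T$}{
Set $\bar x_t=\frac1H\sum_{u=t-H+1}^tx^u_t$\;
If $t=1$, choose the start distribution $\bar x_1^S$\;
Play $a_t$ according to the Markov rule of $\bar x_t$, and observe $\ell_t$\;
If $t+H\le T$, obtain $y_{t+H}$ from the forecaster\;
If $t<T$, solve window $t+1$ and compute $w^{t+1}$\;
Compute $g_t$ from \eqref{eq:feedback} and send it to the forecaster\;
}
\caption{Tracking a delayed forecaster}
\label{alg:track}
\end{algorithm}

Algorithm~\ref{alg:track} requests $y_{t+H}$ after sending $g_1,\dots,g_{t-1}$. These are exactly the losses on which a forecaster with delay $H$ may base it.

\subsubsection{Regret of the tracking algorithm}

\begin{theorem}\label{thm:reduction}
For every loss sequence, every sequence of forecasts and every policy $\pi$, Algorithm~\ref{alg:track} satisfies
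\begin{equation}\label{eq:transfer}
\sum_{t=1}^T\ip{\ell_t}{\bar x_t-z^\pi_t}\le6\sum_{t=1}^T\ip{g_t}{y_t-z^\pi_t}.
\end{equation}
If the forecaster guarantees $\rho$, then $L(\mathcal A)\le L^\pi+6\rho(\pi)$ for all $\pi\in\Pi$.
\end{theorem}

The catching time enters only through the following lemma.

\begin{lemma}\label{lem:range}
For every window $u$ we have $w^{u+H}\in V_u$. For every round $t$ we have $g_t\in[0,1]^{S\times A}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Write $z=z^\pi$. For $2\le u\le T$, define
\[
\Delta_u=\ip{w^u}{(x^u_u)^S-z_u^S}=\ip{Pw^u}{x^{u-H}_{u-1}-z_{u-1}}.
\]
For all other $u$, set $\Delta_u=0$. We use the two halves of the saddle point property in turn.

First, $x^u$ minimizes $J_u$ over $X_u$. We claim that
\begin{equation}\label{eq:primal}
J_u(x^u)-J_u(z)\le\Delta_u.
\end{equation}
If $u\le1$, this holds because the restriction of $z$ to $I_u$ lies in $X_u$. If $u\ge2$, then $J_u(x^u)=\ip{W^u}{(x^u_u)^S}$ and $J_u(z)\ge\ip{W^u}{z^S_u}$. Both distributions are supported on the same cycle class, and $W^u-w^u$ is constant there. This proves \eqref{eq:primal}.

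Second, $(p^u,v^u)$ maximizes $F_u(x^u;\cdot,\cdot)$. By Lemma~\ref{lem:range}, the pair $((\ell_t)_{t\in I_u},w^{u+H})$ is feasible for this maximization. Hence
\begin{equation}\label{eq:dual}
\sum_{t\in I_u}\ip{c^u_t}{x^u_t-y_t}=F_u(x^u;\ell,w^{u+H})-F_u(x^u;p^u,v^u)\le0.
\end{equation}

For every window we have $\Delta_{u+H}=\ip{Pw^{u+H}}{x^u_{e(u)}-z_{e(u)}}$, both sides being zero when $u+H>T$. Applying \eqref{eq:primal} and then \eqref{eq:dual} gives
\[
\sum_{t\in I_u}\ip{\ell_t}{x^u_t-z_t}+\Delta_{u+H}-\Delta_u
\le\sum_{t\in I_u}\ip{c^u_t}{x^u_t-z_t}
\le\sum_{t\in I_u}\ip{c^u_t}{y_t-z_t}.
\]
Sum over all windows and divide by $H$. Each of $\Delta_2,\dots,\Delta_T$ appears once with each sign, so these terms cancel. The constant $1/2$ in $g_t$ has zero inner product with $y_t-z_t$. This proves \eqref{eq:transfer}.

The plans in one residue class concatenate to a flow that starts in $\mathcal D$. The average $\bar x$ of these $H$ flows is again such a flow. It is determined by the losses and does not depend on the states the agent visits. Thus $(s_t,a_t)$ has law $\bar x_t$, and the left side of \eqref{eq:transfer} equals $L(\mathcal A)-L^\pi$. By Lemma~\ref{lem:range}, the guarantee of the forecaster applies to the right side.
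\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
For the first claim it suffices to show that $\spn(W^u)\le2H$ for $2\le u\le T$. If $u+H>T$, then $v^u=0$ and $0\le W^u\le H$. Otherwise $I_u$ has exactly $H$ rounds, each with losses in $[0,1]$, so
\[
\B^Hv^u\le W^u\le\B^Hv^u+H.
\]
Since $H\ge\tau$, we get $\spn(W^u)\le\spn(v^u)/2+H\le2H$.

For the second claim, the sum defining $g_t$ contains $H$ terms $\ell_t-p^u_t$ with entries in $[-1,1]$. The remaining term of $c^u_t$ vanishes when $u+H>T$, so it can be nonzero only for $u=t-H+1$. Its entries lie in $[-2H,2H]$. The sum therefore has entries in $[-3H,3H]$.
\end{proof}

\begin{remark}
If each window is solved so that \eqref{eq:primal} and \eqref{eq:dual} hold up to $\varepsilon$, the regret grows by at most $2\varepsilon T$. The action probabilities of the plans and the dual variables can therefore be rounded to polynomially many bits.
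\end{remark}

\subsection{The cost of delay}

The usual way to handle delay $d$ is to interleave $d+1$ copies of an algorithm \citep{WO}. Giving each copy zero losses outside its own rounds turns a guarantee $\rho$ into $(d+1)\rho$. With Theorem~\ref{thm:reduction}, this makes any efficient stateless algorithm into an efficient MDP algorithm at a factor $6(\tau+1)$. In general we cannot assume that a copy has smaller regret because it plays fewer rounds. The square root needs another argument.

\begin{theorem}\label{thm:delay}
If a forecaster with delay $0$ guarantees $\rho$, then for every $d\ge1$ some forecaster with delay $d$ guarantees $4\sqrt{2d}\,\rho$.
\end{theorem}

The proof combines sequential symmetrization \citep{RST} with majorities of random signs, a device familiar from regret lower bounds \citep{BPS}.

\begin{proof}
Let $\kappa=4\sqrt{2d}$. We first record what the hypothesis gives. Let $m_t\in[-\frac12,\frac12]^{S\times A}$ be finitely valued random vectors with $\E[m_t\mid m_1,\dots,m_{t-1}]=0$. Run the undelayed forecaster on the losses $\frac12-m_t$. Its outputs satisfy $\E\ip{m_t}{y_t}=0$, so its guarantee implies
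\begin{equation}\label{eq:martingale}
\E\sup_{\pi\in\Pi}\Big[\sum_t\ip{m_t}{z^\pi_t}-\rho(\pi)\Big]\le0.
\end{equation}

It suffices to construct the delayed forecaster for losses in $\{0,1\}^{S\times A}$. For general losses, round the entries independently and without bias, and output the expected forecast. The regret against each fixed $\pi$ is then the expected regret on the rounded losses.

There are finitely many binary loss sequences, and the forecasters with delay $d$ for them form a polytope. The payoff
\[
\Psi=\sum_t\ip{g_t}{y_t}-\inf_{\pi\in\Pi}\Big[\sum_t\ip{g_t}{z_t^\pi}+\kappa\rho(\pi)\Big]
\]
is affine in the forecaster. By the minimax theorem, it is enough to achieve $\E\Psi\le0$ when $g$ is drawn from an arbitrary known distribution.

Split the rounds into consecutive blocks of length $d$, the last possibly shorter. Let $\mathcal G_k$ be generated by the losses of the first $k$ blocks, and let it be trivial for $k\le0$. For $t$ in block $k$, put $\hat g_t=\E[g_t\mid\mathcal G_{k-2}]$ and let $y_t$ minimize $\ip{\hat g_t}{\cdot}$ over $\Delta(S\times A)$. This forecaster has delay $d$. We have $\E\ip{g_t}{y_t}=\E\ip{\hat g_t}{y_t}$, and $\ip{\hat g_t}{y_t}\le\ip{\hat g_t}{z^\pi_t}$ for all $\pi$. Hence
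\begin{equation}\label{eq:parity}
\E\Psi\le\sum_{Q\in\{Q_{\rm odd},Q_{\rm even}\}}\E\sup_{\pi\in\Pi}\Big[\sum_{t\in Q}\ip{\hat g_t-g_t}{z^\pi_t}-\frac\kappa2\rho(\pi)\Big],
\end{equation}
where $Q_{\rm odd}$ and $Q_{\rm even}$ are the unions of the odd and of the even blocks.

Fix one of these two sets $Q$. For each block $k$ in $Q$, use fresh randomness to draw a second copy $g'$ of the block's losses from their conditional law given $\mathcal G_{k-2}$. Also draw independent uniform signs $\epsilon_t$ for $(k-1)d<t\le kd$. Let $\sigma_k$ be the sign of their sum, with ties broken by a fair coin. Define
\[
m_t=\tfrac12\,\epsilon_t\,\sigma_k\,(g'_t-g_t)\quad\text{for $t$ in block $k$},\qquad m_t=0\quad\text{for }t\notin Q.
\]

Condition on $\mathcal G_{k-2}$ and on the auxiliary variables of the earlier blocks in $Q$. This fixes all $m_t$ before block $k$. On block $k$, the array $g'-g$ is then symmetric and independent of $(\epsilon,\sigma_k)$. So the array $\sigma_k(g'-g)$ is independent of the signs $\epsilon_t$ of the block. Multiplying its $t$-th entry by $\epsilon_t$ therefore gives $\E[m_t\mid m_1,\dots,m_{t-1}]=0$, and \eqref{eq:martingale} applies.

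On the other hand, conditioning on the whole sequence $g$ gives, for $t\in Q$,
\[
\E[m_t\mid g]=\frac\theta2(\hat g_t-g_t),\qquad
\theta=\E[\epsilon_t\sigma_k]=\frac1d\,\E\Big|\sum_{i=1}^d\epsilon_i\Big|\ge\frac1{\sqrt{2d}}.
\]
Apply Jensen's inequality to \eqref{eq:martingale} and multiply by $2/\theta$. We get
\[
\E\sup_{\pi\in\Pi}\Big[\sum_{t\in Q}\ip{\hat g_t-g_t}{z^\pi_t}-\frac2\theta\rho(\pi)\Big]\le0.
\]
Since $2/\theta\le\kappa/2$ and $\rho\ge0$, both terms in \eqref{eq:parity} are nonpositive.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:track} with $H=\tau$ on the forecaster that Theorem~\ref{thm:delay} gives for $d=\tau$. By Theorem~\ref{thm:reduction}, the regret against $\pi$ is at most $24\sqrt{2\tau}\,\rho(\pi)\le34\sqrt\tau\,\rho(\pi)$.
\end{proof}

\subsection{Regret Lower Bound for Every MDP}

The catching time cannot be replaced by any smaller parameter of the dynamics.

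\begin{theorem}\label{thm:lower}
Every MDP satisfies $\price(M)\ge\sqrt\tau/17$. In particular, the price is infinite when $\tau=\infty$.
\end{theorem}

Consider an interval of $2b$ rounds, numbered $j=1,\dots,2b$, and a function $f\in[0,1]^S$. Put $f_j=\B^{2b-j}f$. A policy is \emph{greedy for $f$} on the interval if in each round $j<2b$ it plays an action minimizing $Pf_{j+1}(s_j,\cdot)$. For such a policy, $\E f_j(s_j)$ does not depend on $j$. We call this number its \emph{level}.

\begin{lemma}\label{lem:gadget}
Take $K$ disjoint intervals of $2b$ rounds, each with its own function $f$. Suppose that on each interval $\pi$ and $\pi'$ are greedy and their levels differ by at least $1/2$. Then $R(M,\{\pi,\pi'\})\ge\frac b8\sqrt{K/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The case $\tau=1$ is trivial. For $2\le\tau<\infty$, let $b=\lfloor\tau/2\rfloor\ge\tau/3$ and $T=2b$. Since $2b-1<\tau$, there are $f\in[0,1]^S$ and states $s,s'$ in one class with
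\[
\B^{2b-1}f(s)-\B^{2b-1}f(s')>1/2.
\]
Let $\mathcal D$ consist of the distributions on $\{s,s'\}$. Let $\Pi$ contain a greedy policy from $s$ and a greedy policy from $s'$. Lemma~\ref{lem:gadget} gives $R(M,\Pi)\ge b/(8\sqrt2)$, while \eqref{eq:hedge} gives $R_0(\Pi)\le\sqrt{b\ln2}$. Thus
\[
\price(M)\ge\frac{\sqrt b}{8\sqrt{2\ln2}}\ge\frac{\sqrt\tau}{17}.
\]
If $\tau=\infty$, the first inequality holds for every $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Losses outside the intervals are zero. For interval $k$, draw an independent fair bit $\xi_k\in\{0,1\}$. In its $j$-th round use the loss
\[
\ell_j(s,a)=\begin{cases}(1-f_j(s))/2&\text{if }j\le b,\\ \xi_kf_j(s)&\text{if }j>b.\end{cases}
\]
Fix an algorithm, and let $\phi_j$ be its expected value of $f_j(s_j)$ given all the bits. Since $f_j(s)\le Pf_{j+1}(s,a)$ for every action, $\phi_j$ is nondecreasing. The algorithm's loss on the interval is therefore at least $b(1-\phi_b)/2+\xi_kb\phi_b$. As $\phi_b$ does not depend on $\xi_k$, this has mean $b/2$.

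A greedy policy of level $\lambda_k$ has loss $b/2+(\xi_k-\frac12)b\lambda_k$ on the interval. So $L^\pi$ and $L^{\pi'}$ both have mean $Kb/2$, and the expected regret is at least
\[
\frac12\E\big|L^\pi-L^{\pi'}\big|=\frac b2\,\E\Big|\sum_{k=1}^K\big(\xi_k-\tfrac12\big)(\lambda_k-\lambda'_k)\Big|\ge\frac b8\sqrt{K/2}.\qedhere
\]
\end{proof}

\subsection{Regret with high probability}

Without mixing, the realized loss of a flow need not concentrate. For example, a flow may pick one of two waiting states at random and stay there. The agent can nevertheless make its own loss reliable.

\begin{theorem}\label{thm:hp}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\delta\in(0,1/2)$ there is an algorithm such that, for every loss sequence, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\ell_t(s_t,a_t)\le\inf_{\pi\in\Pi}\big(L^\pi+48\sqrt\tau\,\rho(\pi)\big)+O\big(\sqrt{\tau T}\log(T/\delta)\big).
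\]
\end{theorem}

We use a weak form of a theorem of \citet{AT}. For $N$ experts and $n$ rounds of oblivious losses in $[0,1]$, there is an algorithm whose regret and number of switches are both $O(\sqrt n\log(N/\delta))$ with probability at least $1-\delta/3$.

\begin{proof}
We may assume $T\ge\tau$, since otherwise the bound is trivial. Compute $\bar x$ as in Algorithm~\ref{alg:track}, with $H=\tau$ and the forecaster of Theorem~\ref{thm:delay} for $d=2\tau$. Then $\bar L=\sum_t\ip{\ell_t}{\bar x_t}$ is at most the infimum in the statement. Moreover, $\bar x_t$ is determined by $y_1,\dots,y_{t+\tau-1}$, and hence by the losses before round $t-\tau$.

Divide time into $n=\lfloor T/\tau\rfloor$ blocks of $\tau$ rounds. The leftover rounds cost at most $\tau$. At the start of a block, the agent knows $\bar x$ on the whole block.

The agent maintains $N=\lceil(T+1)\ln(3/\delta)\rceil$ independent sample paths of the Markov rule of $\bar x$, started from $\bar x_1^S$. It treats them as experts, with block losses divided by $\tau$. Before each block, the algorithm of \citet{AT} selects a path. The other paths are extended by simulation. The selected path is extended as follows.
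\begin{itemize}
\item If the agent and the path are in the same state, the agent follows the Markov rule, and the path copies the real trajectory.
\item Otherwise the block is a \emph{chase}. The agent follows the rule of Lemma~\ref{lem:couple}, with $\nu$ the law of the path's state after the block. It then draws that state from a maximal coupling, given its own final state. Finally it draws the rest of the path's block from its conditional law given that state.
\end{itemize}
In both cases, given the past and all random bits of the experts algorithm, the paths are extended independently with the correct laws. The paths are thus independent of those bits, and the experts algorithm faces an oblivious adversary. With probability $1-\delta/3$, its regret and number of switches are at most a fixed $\Lambda=O(\sqrt n\log(T/\delta))$.

Each chase ends in the state of the selected path with conditional probability at least $1/2$. Between two successful chases there must be a switch. By Azuma's inequality, with probability $1-\delta/3$ the number of chases cannot exceed $O(\Lambda+\log(1/\delta))$ without more than $\Lambda+1$ successes.

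Finally, Markov's inequality shows that each path has loss at most $\bar L+1$ with probability at least $1/(T+1)$. So the best path does with probability $1-\delta/3$. Outside the chases, the agent has the same loss as the selected path. On the three events, its total loss is at most $\bar L+1+O(\tau\Lambda+\tau\log(1/\delta))$.
\end{proof}

\section{Communicating MDPs}

We now relate $\tau$ to the usual parameters and derive explicit guarantees.

\subsection{Bounding the catching time}

\begin{theorem}\label{thm:tau}
\begin{enumerate}
\item Every communicating MDP has $\tau<\infty$.
\item If every stationary policy contracts total variation distance by a factor $e^{-1/t_{\rm mix}}$ per step, as in \citet{EKM}, then $\tau\le\lceil t_{\rm mix}\rceil$.
\item If the transitions are deterministic and any two states of a class, equal or not, are joined by a walk of length exactly $m\ge1$, then $\tau\le m$.
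\item If $M$ is communicating, has a waiting state and has $|S|\ge2$, then $\tau\le\lceil24D^2\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that from each state, each state of the same class can be occupied after exactly $m$ steps with probability at least $q$. On a class $C$ we then have
\[
\min_Cf\le\B^mf\le q\min_Cf+(1-q)\max_Cf,
\]
so $\spn(\B^mf)\le(1-q)\spn(f)$. Taking $q=1$ gives the third claim. In a communicating MDP, uniformly random actions give an irreducible chain of period $\gamma$. This supplies some $m$ and $q>0$, and proves the first claim.

For the second claim, $\B f=P_\pi f$ for the transition matrix $P_\pi$ of a greedy stationary policy. The contraction forces $\gamma=1$ and gives $\spn(\B f)\le e^{-1/t_{\rm mix}}\spn(f)$.

The last claim adapts the catching routine of \citet{CT}. Let $s^*$ be the waiting state and $m=\lfloor2D\rfloor$. By Markov's inequality, any other state can be hit from $s^*$ within $m$ steps with probability at least $1/2$. It is therefore hit at some particular step with probability at least $1/(4D)$. By waiting first, the agent can occupy any target after exactly $m$ steps with probability at least $1/(4D)$.

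Fix $f$, states $s,s'$ and $n=\lceil24D^2\rceil$. Let $Z$ be a trajectory from $s'$ of a Markov rule that attains $\B^nf(s')$, continued arbitrarily after $n$ steps. An agent $X$ starting from $s$ repeats the following attempt. It travels to $s^*$, simulates $Z$ up to $m$ steps beyond the current time, and aims for the last simulated state. After a success it follows the rule of $Z$, and $Z$ is continued by the real transitions. This does not change the law of $Z$.

Given the past, an attempt takes at most $3D$ steps in expectation and succeeds with probability at least $1/(4D)$. The expected meeting time is thus at most $12D^2$, so $X_n=Z_n$ with probability at least $1/2$. Since $\gamma=1$, we conclude that $\B^nf(s)\le\E f(X_n)\le\B^nf(s')+\spn(f)/2$.
\end{proof}

\begin{remark}
Without a waiting state, no function of $D$, $|S|$ and $|A|$ bounds the price. Take two states and two actions. One action changes the state surely, and the other changes it with probability $1-\varepsilon$. Then $D=1$ and $\spn(\B f)=(1-\varepsilon)\spn(f)$. The price is therefore $\Theta(\varepsilon^{-1/2})$.
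\end{remark}

\begin{theorem}\label{thm:diameter}
In a communicating MDP with a waiting state and $|S|\ge2$, every class satisfies $R(M,\Pi)\le170\,D\,R_0(\Pi)$. In particular, $R(M,\Pi)=O(D\sqrt{T\log|\Pi|})$. Conversely, for arbitrarily large $D$ there is such an MDP, with a fixed start state, in which for every $T\ge D^2$ some class of two policies has $R(M,\Pi)=\Omega(D\sqrt T)$ and $R_0(\Pi)\le\sqrt T$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, the bound $\tau\le25D^2$, and \eqref{eq:hedge}.

For the lower bound, let $n$ be a multiple of $8$. The states are the start state $s^*$ and a cycle $0,\dots,n-1$. The action \emph{stop} always leads to $s^*$. The action \emph{go} advances one step on the cycle. At $s^*$, it leads to $0$ with probability $1/n$ and otherwise stays. The diameter is $D=2n-1$, so $T\ge2n^2$.

Say that the agent is \emph{in phase} at time $t$ if its state is $t\bmod n$. It can remain in phase forever. It can become in phase only at a time divisible by $n$, and then with probability at most $1/n$.

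During the first $n^2$ rounds, $\pi$ waits at $s^*$. The policy $\pi'$ uses each of its $n$ chances to get in phase, and stays in phase once it succeeds. It fails with probability at most $1/e$.

After these rounds, place $K=\lfloor(T-n^2)/(2b)\rfloor$ consecutive intervals of length $2b=n^2/8$. For each interval, let $f$ be the indicator of being out of phase in its last round. Both policies are greedy on each interval. In the last round of an interval, $\pi$ plays stop and $\pi'$ plays go.

Then $\pi$ begins every interval at $s^*$. An interval contains $n/8$ multiples of $n$, so the level of $\pi$ is at least $7/8$. A greedy policy that is in phase stays in phase, so the level of $\pi'$ is at most $1/e$. Since $7/8-1/e>1/2$, Lemma~\ref{lem:gadget} gives regret $\Omega(b\sqrt K)=\Omega(n\sqrt T)$. The bound on $R_0(\Pi)$ is \eqref{eq:hedge}.
\end{proof}

\subsection{Oracle-efficient algorithm without exploring starts}

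Let $\Pi$ be a finite class with $|\Pi|\ge2$. The oracle $\mathcal O$ takes a loss sequence and returns the flow of a policy in $\Pi$ that minimizes $L^\pi$. For stationary policies this is the oracle of \citet{CT}, since the flow can be computed from the policy. After a common shift and rescaling, it accepts arbitrary real losses.

\begin{theorem}\label{thm:oracle}
Given an integer $H$ with $\tau\le H\le T$, there is an algorithm that runs in time polynomial in $|S|$, $|A|$ and $T$ with access to $\mathcal O$, and has regret
\[
O\Big(\sqrt{H\,|S||A|\,T\,\log|\Pi|\,\log(2|S||A|T)}\Big).
\]
\end{theorem}

For deterministic stationary policies in a communicating MDP with a waiting state, this is $\tilde O(D|S|\sqrt{|A|T})$. The forecaster uses random playout \citep{RSS}. It redraws its noise in every block, which Theorem~\ref{thm:reduction} permits.

\begin{proof}
Split the rounds into blocks of length $H$, and run separate forecasters on the odd and the even blocks. Each one predicts a whole block from the earlier blocks of the same parity. Together they have delay $H$.

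Fix a parity and number its blocks $1,\dots,m$. Write $g^k$ and $y^k$ for the losses and forecasts in block $k$. These vectors have dimension at most $n=H|S||A|$. For a vector $h$ indexed by all $m$ blocks, let $\Phi(h)=\max_\pi\ip h{z^\pi}$, with $z^\pi$ restricted to these blocks. Let $\beta=2\sqrt{\ln(2nT)}$ and $\sigma=\beta\sqrt n$, and let $\xi^1,\dots,\xi^m$ be independent standard Gaussian vectors. Define
\[
U_k=\E\,\Phi(-g^1,\dots,-g^k,\sigma\xi^{k+1},\dots,\sigma\xi^m).
\]
The forecast $y^k$ is the expected restriction to block $k$ of the maximizing flow in the definition of $U_{k-1}$.

Fix $k$, write $g=g^k$ and $\xi=\xi^k$, and set
\[
G(h)=\E\,\Phi(-g^1,\dots,-g^{k-1},h,\sigma\xi^{k+1},\dots,\sigma\xi^m).
\]
This function is convex and $\sqrt H$-Lipschitz. We have $U_k=G(-g)$, $U_{k-1}=\E G(\sigma\xi)$ and $y^k=\E\nabla G(\sigma\xi)$. Let $q$ be a subgradient of $G$ at $-g$, and put $\tilde G(h)=G(h)-G(-g)-\ip q{h+g}$. Then $0\le\tilde G(h)\le2\sqrt H\|h+g\|_2$. Gaussian integration by parts gives
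\[
\ip g{y^k}+U_k-U_{k-1}=\ip g{\E\nabla\tilde G(\sigma\xi)}-\E\tilde G(\sigma\xi)=\E\Big[\tilde G(\sigma\xi)\Big(\frac{\ip g\xi}\sigma-1\Big)\Big].
\]
The Gaussian variable $\ip g\xi/\sigma$ is centered and has variance at most $\beta^{-2}$. Hence
\[
\E\Big(\frac{\ip g\xi}\sigma-1\Big)_+^2\le\frac{e^{-\beta^2/2}}{2\beta^2},\qquad
\E\,\tilde G(\sigma\xi)^2\le4H(\sigma^2n+n)\le8H\beta^2n^2.
\]
By Cauchy--Schwarz, $\ip g{y^k}+U_k-U_{k-1}\le2\sqrt H\,ne^{-\beta^2/4}=\sqrt H/T$.

Now sum over $k$. We have $m\le2T/H$, and $-U_m$ is the loss of the best policy on these blocks. The regret on these blocks is thus at most $U_0+2$. Every flow has Euclidean norm at most $\sqrt T$, so $U_0\le\sigma\sqrt{2T\ln|\Pi|}$. This holds for every loss sequence and for both parities.

To implement the forecaster, replace each expectation by the average $\hat y^k$ of $|S||A|T^2$ independent oracle calls. Given the past, $\E\|\hat y_t-y_t\|_1\le1/T$ in each round. Inequality \eqref{eq:transfer} holds for every outcome of the samples, so sampling adds at most $6$ to the expected regret of Algorithm~\ref{alg:track}.
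\end{proof}

\subsection{Classes of bounded VC dimension}

Adversarial online classification requires finite Littlestone dimension \citep{BPS}. When the catching time is bounded, the VC dimension is enough.

\begin{theorem}\label{thm:vc}
Let $|A|=2$, $|\mathcal D|=1$ and $T\ge2$. If $\Pi$ is a class of deterministic stationary policies with VC dimension $V\ge1$, then $R(M,\Pi)=O(\tau\sqrt{VT\log T})$.
\end{theorem}

\begin{proof}
As in \citet{KMN}, we compare with uniformly random actions. Let $\mu_t$ be their state law at time $t$. Let $k=\lceil2\log_2T\rceil$ and $n=k\tau$. We claim that for all $\pi\in\Pi$ and $E\subseteq S$,
\begin{equation}\label{eq:dominate}
\Pr\nolimits_\pi[s_t\in E]\le2^n\mu_t(E)+T^{-2}.
\end{equation}
Random actions give every path of at most $n$ steps at least $2^{-n}$ times the probability it has under any other rule. This proves the claim for $t\le n$.

For $t>n$, let $h=-\B^n(-\mathbf 1_E)$ be the largest probability of being in $E$ after $n$ steps. Then $\spn(h)\le2^{-k}\le T^{-2}$. The same comparison of paths gives
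\[
\Pr\nolimits_\pi[s_t\in E]\le\E_\pi h(s_{t-n})\le\ip h{\mu_{t-n}}+T^{-2}\le2^n\mu_t(E)+T^{-2}.
\]

Let $\bar\mu=\frac1T\sum_t\mu_t$ and $\varepsilon=2^{-n}T^{-2}$. By \citet{Hau}, there is a subclass $\Pi'$ of size at most $e(V+1)(2e/\varepsilon)^V$ such that each $\pi\in\Pi$ disagrees with some $\pi'\in\Pi'$ only on a set $E$ with $\bar\mu(E)\le\varepsilon$. By \eqref{eq:dominate}, $\pi$ ever visits $E$ with probability at most $2/T$. Hence $|L^\pi-L^{\pi'}|\le2$. Since $\ln|\Pi'|=O(V\tau\log T)$, the result follows from Theorem~\ref{thm:main} and \eqref{eq:hedge} applied to $\Pi'$.
\end{proof}

\section{Conclusion}

With known dynamics and full information, the price of state is $\Theta(\sqrt\tau)$. Every communicating MDP has a finite price. In a fixed communicating MDP, every policy class therefore has the same regret rate as it has without state. Mixing and communication help for the same reason, which is that both let the agent catch a policy announced in advance.

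Several questions remain. First, our efficient reduction from an arbitrary undelayed algorithm loses a factor $O(\tau)$. For which algorithms can the factor $O(\sqrt\tau)$ be obtained efficiently? Second, the price is a worst case over policy classes, and a particular class may pay less. What determines the ratio $R(M,\Pi)/R_0(\Pi)$ for a given pair? Third, the feedback \eqref{eq:feedback} can be large when the losses are small. Is there a black-box reduction that also preserves first-order bounds, such as those of \citet{CT}?

\end{document}
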